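# Zipf's law from descent of the least-effort cost by mergers of symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Typical minimum-cost states of the Ferrer i Cancho–Solé model of communication do not obey Zipf's law. We prove that the law does appear on the way to the minimum, with the cost unchanged and for every weight $\lambda<1/2$, when the cost is lowered by merging symbols. Start from a one-to-one lexicon for $n$ objects, and let symbols of frequencies $a$ and $b$ merge at any rate between fixed multiples of $\min(a,b)$ and $\sqrt{ab}$. At any time $T$ with $\ln^3n\le T\le e^{o(\sqrt{\ln n})}$, the $k$-th largest frequency is then $n^{-o(1)}/k$ for all $k\le n^{1-o(1)}$, with high probability. For a line-search rule, and $1\ll T=O(\ln^2n)$, we find the distribution in total variation. It is $\ln(n/k)/(2\kappa Tk)$ for $k\ge ne^{-2\sqrt{\kappa T}}$, with $\kappa=2\ln2+\pi^2/12$, together with one dominant symbol once $T>\ln^2n/(4\kappa)$. The proof of this formula rests on an H-theorem for the relative entropy of the ranked frequencies with respect to Zipf's law.

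## I. Introduction

According to Zipf's law, the frequency of a word is roughly inversely proportional to its rank. Zipf attributed this to a compromise between the efforts of speaker and listener [1]. Ferrer i Cancho and Sol&eacute; [2] expressed the two efforts as entropies $\alpha$ and $\beta$, and proposed that the law results from minimizing $\Omega=\lambda\beta+(1-\lambda)\alpha$.

Analysis of the minima has not supported this proposal [3–5]. Their frequency distributions are trivial unless $\lambda=1/2$. At that value, Dickman, Moloney and Altmann [5] found that only a vanishing fraction of them are Zipfian, and that requiring $\alpha=\beta$ does not force the law. Other variational derivations use a different objective, such as minimum discrimination information in a growing code [6] or a cost attached to each signal [7]. Whether minimization of $\Omega$ itself can cause the law is the "strong hypothesis" of Ref. [8]. Reference [5] ends by suggesting one way it might: a language may not have time to reach the minimum, and the sub-optimal states it visits may be Zipfian.

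In this paper we prove that this happens when $\lambda<1/2$ and the descent proceeds by mergers of symbols. Theorem 1 gives the exponent one, at every rank in an explicit range, for a broad class of merger rates and a one-to-one initial lexicon. Theorem 2 gives the full distribution for one natural rule, at times up to order $\ln^2 n$, from any initial lexicon of sufficiently low ambiguity. Both concern a single lexicon at a single time. Neither applies to the bit-flip algorithm simulated in Refs. [2,5].

A descent by mergers is a stochastic coalescent [9]. For the deterministic coagulation equation with a kernel that is homogeneous of degree one and vanishes on the axes, the long-time behavior was studied formally by van Dongen and Ernst [10] and by Herrmann, Niethammer and Velázquez [11]. The latter derive the Burgers equation heuristically and observe its N-wave solution numerically, and this is the shape found in Theorem 2. They prove convergence to it for the lattice model in which only equal sizes merge (see also [12]), and they show that other kernels can be unstable. Here all sizes interact, and we follow the finite random system at times growing with $n$. Lyapunov functionals for coagulation appear in Ref. [13], and we adapt the relative entropy method [14]. No result of these works is needed in the proofs.

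Section II defines the dynamics and states the theorems, which are proved in Secs. III and IV. Section V gives our conclusions, and the Appendix verifies an elementary inequality.

## II. Model

There are $n$ equally likely objects and $n$ symbols, linked by a binary matrix. The speaker's cost is $\alpha=H(\mathcal S)/\ln n$ and the listener's is $\beta=H(\mathcal R|\mathcal S)/\ln n$. One has $\alpha+\beta\ge1$, with equality exactly when each object has a single symbol [5]. We call such a matrix a *lexicon*. If its ranked symbol frequencies are $p_1\ge\dots\ge p_n$, then symbol $k$ names $np_k$ objects, and

$$\beta=\frac1{\ln n}\sum_kp_k\ln(np_k),\qquad \Omega=\lambda+(1-2\lambda)\alpha. \tag{1}$$

Fix $\lambda<1/2$. In a *merger*, one symbol takes over all the objects of another. If their frequencies are $a\le b$, this lowers $\Omega$ by $(1-2\lambda)K(a,b)/\ln n$, where

$$K(a,b)=a\ln(1+b/a)+b\ln(1+a/b).$$

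The *line-search rule* is as follows. Each object, at rate one, draws one of the $n$ symbols uniformly. It switches if that symbol is more frequent than its own, a fair coin deciding ties. The switch lowers $\Omega$. By convexity, so does each further transfer of an object from the old symbol to the new one, and we make these transfers at once until the old symbol is unused. Thus symbols of frequencies $a\le b$ merge at rate $a$.

More generally, a continuous-time Markov chain of mergers is *admissible* if, for a constant $\Theta$ independent of $n$, each pair of frequencies $a\le b$ merges at a rate in

$$[\,a/\Theta,\ \Theta\sqrt{ab}\,]. \tag{2}$$

The rate may depend on the entire lexicon. Line search is admissible, also when ties are always accepted. So is the rule with rate $K(a,b)$, proportional to the cost saved, since $a\le K\le2\sqrt{ab}$.

All limits are taken as $n\to\infty$, with an observation time $T=T_n\to\infty$.

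**Theorem 1.** *Consider an admissible rule started from a one-to-one lexicon. There is a constant $C=C(\Theta)$ such that, with probability tending to one,*

$$\frac{e^{-C\ln^2T}}{k}\le p_k(T)\le\frac1k\qquad\text{for every rank }k\text{ with }\ ne^{-\sqrt T/\ln T}\le k\le ne^{-C\ln^2T}.$$

If $T\ge\ln^3n$ and $\ln T=o(\sqrt{\ln n})$, this says that $p_k=n^{-o(1)}/k$ for $1\le k\le n^{1-o(1)}$.

**Theorem 2.** *Let $\kappa=2\ln2+\pi^2/12$ and $t_*=\ln^2n/(4\kappa)$. Consider the line-search rule with $T=O(\ln^2n)$, started from a lexicon satisfying*

$$\sum_kp_k\ln^2(np_k)=O(T/\ln^3T). \tag{3}$$

*Put*

$$q_k=\frac{\ln(n/k)}{2\kappa T\,k}\quad\text{for }ne^{-2\sqrt{\kappa T}}\le k\le n,\qquad q_k=0\ \text{ otherwise}.$$

*Then, in probability,*

$$\sum_{k\ge2}|p_k(T)-q_k|\to0,\qquad p_1(T)-(1-t_*/T)_+\to0 .$$

Condition (3) holds for a one-to-one lexicon. It also holds with high probability for a uniformly random lexicon, that is, a typical minimum at $\lambda=1/2$, because the sum then has mean at most 2.

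We write $\mathcal L$ for the generator, and $\lesssim$ for inequality up to a constant. Let $N(z)$ count the frequencies exceeding $z$. A merger of $a\le b$ changes it by

$$\Delta N(z)=1_{\{b\le z<a+b\}}-1_{\{z<a\}}. \tag{4}$$

It therefore lowers $G(z)=\int_0^zN=\sum_k\min(p_k,z)$ by

$$\Lambda(a,b;z)=\min(a,z)+\min(b,z)-\min(a+b,z).$$

Note that $\int_0^\infty\Lambda\,dz/z=K(a,b)$.

## III. Zipf's law for admissible rules

In this section we prove Theorem 1. The upper bound holds because the frequencies sum to one. For the lower bound, we show that mass (total frequency) passes through every scale and cannot leave any range of scales nearly empty behind it.

Let $z_l=2^l/n$. Denote by $m_l$ the mass of the symbols with frequency in $(z_l,z_{l+1}]$, and put

$$M_l=\sum_{i<l}m_i,\qquad U_l=\sum_i2^{-|i-l|/2}m_i\le1 .$$

Set $z_{\max}=\min(e^{-C_0\ln^2T},\,e^{\sqrt T/\ln T}/n)$, where $C_0\ge1$ will be chosen last. We may assume $z_{\max}\ge1/n$, since otherwise the range of ranks is empty for $C\ge C_0$.

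It suffices to show that, with high probability, at time $T$,

$$N(T^{-9}z_l)\ge e^{-C'\ln^2T}/z_l\qquad\text{whenever }1/n\le z_l\le z_{\max}. \tag{5}$$

Indeed, given $k$, take the largest $z_l\le\min(z_{\max},e^{-C'\ln^2T}/k)$. If $C$ is large and $k$ is in the stated range, then $z_l\ge1/n$, and (5) gives $p_k\ge T^{-9}z_l\ge e^{-C\ln^2T}/k$.

### A. Passage of mass

Consider pairs of symbols both above $z$, or both in $(z_l,z_{l+1}]$. The lower bound in (2) gives, respectively,

$$-\mathcal LG(z)\ge\frac{(zN(z))^2-z}{2\Theta},\qquad -\mathcal LM_{l+1}\ge\frac{m_l^2/4-z_l}{\Theta}. \tag{6}$$

Since $\Lambda\le\min(a,z)1_{\{b>z/2\}}$ and $\sqrt a\min(a,z)\le a\sqrt z$, the upper bound in (2) gives

$$-\mathcal LG(z_l)\le\Theta\sqrt{z_l}\sum_{p_k>z_l/2}\sqrt{p_k}\lesssim U_l. \tag{7}$$

The processes $G(z_l)$ and $M_l$ are nonincreasing, lie in $[0,1]$, and have jumps at most $2z_l$. Their martingale parts thus have variance at most $2z_l$. By Doob's inequality, with high probability these parts stay below $T^{-3}$ in absolute value for all $z_l\le T^{20}z_{\max}$.

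By (6), $E\int_0^T(zN)^2dt\lesssim1$ for $z\le z_{\max}$. If $G(z_{\max})>1/2$ at time $T$, then $\int_{1/4n}^{z_{\max}}N\,dz\ge1/4$ at all earlier times. With $h=\ln(4nz_{\max})$, the Cauchy–Schwarz inequality then gives

$$\int_0^T\!\!\int_{1/4n}^{z_{\max}}(zN)^2\,\frac{dz}z\,dt\ge\frac T{16h}.$$

This has probability $O(h^2/T)=o(1)$. In the next subsection we assume the martingale bounds, and that $G(z_{\max})\le1/2$ at time $T$.

### B. Scales through which little mass remains to pass

Fix $l_0$ as in (5), and let $\mathcal J=\{l:|l-l_0|\le9\log_2T\}$. If $m_l(T)\ge T^{-4}$ for some $l\in\mathcal J$, then (5) holds at $l_0$. Suppose this is not so. Then $U_{l_0}(T)\lesssim T^{-4}$.

Write $G=G(z_{l_0})$. For integers $1\le j\le T$, let $\tau_j$ be the first time at which $G\le j/T$ and $m_l\ge T^{-4}$ for some $l\in\mathcal J$. Let $l(j)$ be such an index nearest to $l_0$.

Choose $j$ with $1/T\le j/T-G(T)<2/T$. After first falling to $j/T$ or below, $G$ still decreases by at least $1/(2T)$. By (7), this is impossible if $U_{l_0}\lesssim T^{-4}$ throughout. Hence $\tau=\tau_j\le T$.

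For $l=l(j)$ we claim that

$$M_l(\tau)-M_l(T)\lesssim1/T. \tag{8}$$

With $l_0$ in place of $l$, this follows from $G-U_{l_0}\le M_{l_0}\le G$. If $l>l_0$, the mass between the two scales is at most $T^{-3}$ at time $\tau$. If $l<l_0$, the same is true at time $T$. In both cases (8) follows.

Now let $\tau\le t'<t''\le T$. The decrease of $M_{i+1}$ over $[t',t'']$ is at most that of $M_l$, plus the mass between $z_l$ and $z_{i+1}$ at the times $t'$ and $t''$. Use (6) and sum with weights $2^{-|i-l|/2}$. The indices with $|i-l|>9\log_2T$ contribute $O(T^{-3})$. For $U=U_l$ we obtain

$$\int_{t'}^{t''}U^2dt\lesssim\frac1T+U(t')+U(t''). \tag{9}$$

If $[t-R,t+R]\subset[\tau,T]$, then (9) shows that $y(r)=\int_{t-r}^{t+r}U^2$ satisfies $y\lesssim1/T+\sqrt{y'}$. So either $y(R/2)\lesssim1/T$, or $y'\gtrsim y^2$ on $[R/2,R]$. In both cases $y(R/2)\lesssim1/R$, whence $\int_{t-R/2}^{t+R/2}U\lesssim1$. Apart from unit intervals at its ends, $[\tau,T]$ is covered by $O(\ln T)$ such intervals. Therefore

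$$\int_\tau^TU\,dt\le C_1\ln T. \tag{10}$$

### C. Surviving symbols

We now fix $l_0$ and $j$ in advance and do not condition on the events used above. Then $\tau=\tau_j$ is a stopping time. Put $z=z_{l(j)}$ and $U=U_{l(j)}$. Mark the symbols whose frequency at time $\tau$ lies in $(z,2z]$. A symbol keeps its mark as long as it merges only with symbols of frequency at most $z$. Define

$$\zeta(t)=z\Big(2+C_2\int_\tau^tU\Big)^2,\qquad \Phi=\sum_{\rm marked}(\zeta-p_i)_+ .$$

A marked symbol with $p_i<\zeta$ grows through such mergers at mean speed at most

$$\Theta\sqrt\zeta\sum_{p_k\le z}p_k^{3/2}\lesssim\sqrt{\zeta z}\,U.$$

It loses its mark at rate at most

$$\Theta\sqrt\zeta\sum_{p_k>z}\sqrt{p_k}\lesssim\sqrt{\zeta/z}\,U.$$

For $C_2$ large these are at most $\dot\zeta$ and $\dot\zeta/z$. Hence $\Phi e^{\zeta/z}$ is a submartingale, and its initial value is at least $T^{-4}$.

Stop it at time $T$, or when $\int_\tau^tU$ exceeds $C_1\ln T$. Until then $\zeta/z\le C_3\ln^2T$, with $C_3\ge1$ independent of $C_0$. The jumps of $\Phi$ are negative, of size at most $2\zeta$, and of total size at most $C_3\ln^2T$. The martingale part of $\Phi e^{\zeta/z}$ therefore has conditional variance at most $ze^{3C_3\ln^2T}$.

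Take $C_0=4C_3$. By Chebyshev's inequality, with high probability the stopped value is at least $T^{-4}/2$ for all $O(T^{3/2})$ pairs $(l_0,j)$ with $\tau_j\le T$. For the pair selected in Sec. III B, Eq. (10) shows that the process is not stopped before $T$. At least $\Phi/\zeta\ge e^{-2C_3\ln^2T}/z$ marked symbols then remain, all with frequency above $z$. Since $T^{-9}\le z/z_{l_0}\le T^9$, this proves (5). ∎

## IV. Rank-frequency distribution under line search

Put $L=\sqrt T$ and $\eta_1=\min(\ln n-\sqrt L,\,4L)$, so that $\eta_1$ is of order $L$. Extend the ranking to real $r>0$ by $p(r)=p_{\lceil r\rceil}$, with $p(r)=0$ for $r>n$. For the rank $\rho=ne^{-\eta}$, define

$$v(\eta)=\rho\,p(\rho),\qquad M(\eta)=\int_{-\infty}^\eta v,\qquad H(\eta)=\int_{-\infty}^\eta v\ln v .$$

Zipf's law corresponds to constant $v$. The quantity $M$ is the mass beyond rank $\rho$, and $H$ is its relative entropy with respect to $dr/r$.

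We have $0\le v\le1$, $v=0$ for $\eta<0$, and $v(\eta-h)\le e^hv(\eta)$ for $h\ge0$. Moreover $M$ is nonincreasing in time. Two of the first $k$ symbols merge at rate at least $k(k-1)p_k/2$, and this lowers $\sum_{i\ge k}p_i$ by $p_k$. Consequently

$$E\int_0^\infty v(\eta)^2dt\le4\qquad(\rho>1). \tag{11}$$

**Proposition.** *There is a function $D(\eta)$ of the lexicon, with*

$$D(\eta)\ge\int_0^1(v(\eta+h)-v(\eta))^2dh,\qquad E\int_0^T\!\!\int_{-\infty}^{\eta_1}D\,d\eta\,dt\lesssim\ln^3L,$$

*such that, for $\eta\le\eta_1$ and $0<\gamma\le1$,*

$$|\mathcal LM+\kappa v^2|\le\gamma v^2+D/\gamma,\qquad \mathcal LH+\kappa v^2(\ln v+\tfrac12)\le\gamma v^2+D/\gamma. \tag{12}$$

These are approximate forms of the Burgers equation $\partial_tv+\kappa\,\partial_\eta v^2=0$ and of an entropy inequality for it. We first show that they imply Theorem 2, and then prove them.

### A. From the inequalities to the distribution

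Set $R=L^{1/4}$, $\gamma=\varepsilon=L^{-1/8}$ and $s=t+T/\ln^3T$. A bar denotes the average over $[\eta-R,\eta]$. Write

$$V=\bar v\le 1/R,\quad W=\overline{v^2},\quad J=-\mathcal L\bar M\ge0,\quad \mathcal E=\gamma W+\bar D/\gamma,\quad u=\sqrt{\frac{\bar M+\varepsilon}{\kappa s}} .$$

By (12), $|J-\kappa W|\le\mathcal E$. With integrals taken over $[0,T]\times[0,\eta_1]$,

$$E\iint\mathcal E\lesssim L^{7/8},\qquad E\iint(W-V^2)\lesssim R^2\ln^3L. \tag{13}$$

The first bound uses (11). For the second, $W-V^2$ is half the mean square difference of two values of $v$ in the window, and we split each difference into $\lceil R\rceil$ equal steps.

Define

$$P=\int_0^\eta\big(\overline{v\ln v}-V\ln u-V+u\big),\qquad Q=\frac\eta{\sqrt{4\kappa s}}-\sqrt{\bar M+\varepsilon},\qquad \Gamma=P+Q^2 .$$

Our Lyapunov functional is $\mathcal G=\int_0^{\eta_1}V\Gamma\,d\eta$. We shall use the elementary bounds

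$$(\sqrt v-\sqrt u)^2\le v\ln(v/u)-v+u\le(v-u)^2/u. \tag{14}$$

They show that the integrand of $P$ lies between $0$ and $W/u-2V+u$. Expanding $\Gamma$ gives

$$\Gamma=\bar H-\frac12\int_\varepsilon^{\bar M+\varepsilon}\ln\frac m{\kappa s}\,dm+\int_0^\eta u-\eta u+\frac{\eta^2}{4\kappa s}+\varepsilon. \tag{15}$$

Let a dot denote the derivative given by the chain rule when $s$, $\bar M$ and $\bar H$ have derivatives $1$, $-J$ and $\mathcal L\bar H$. For the functionals used here it differs from the true drift by $O(L^Ce^{-\sqrt L})$. To see this, note from (4) that a merger changes $M$ by at most $\min(a,1/\rho)$, and $H$ by at most $\int_0^{1/\rho}(1-\ln\rho z)\,dz=2/\rho$. The functionals are affine in $\bar H$, their second derivatives are bounded by a power of $L$, and the rate-weighted sum of $a$ is $\sum_{i<j}p_j^2\le1$.

Since $\dot V=-\partial_\eta J$ and $J(0)=0$,

$$\dot{\mathcal G}=\int_0^{\eta_1}(V\dot\Gamma+J\partial_\eta\Gamma)\,d\eta-(J\Gamma)(\eta_1).$$

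Derivatives falling on $\bar M(\eta)$ cancel in the integrand, and (15) yields

$$\begin{aligned}V\dot\Gamma+J\partial_\eta\Gamma={}&V\mathcal L\bar H+J\,\overline{v\ln v}+\frac{J\eta}{2\kappa s}-\frac{V\eta^2}{8\kappa s^2}\\&-\frac V{2s}\Big[Q^2-\varepsilon+\int_0^\eta\Big(\frac J{\kappa u}-2V+u\Big)\Big].\end{aligned} \tag{16}$$

By (14), the bracket is at least $\Gamma-\varepsilon-\int_0^{\eta_1}\mathcal E/(\kappa u)$.

For the first line, observe that $W\,\overline{v\ln v}\le V\,\overline{v^2\ln v}$, because $v$ and $\ln v$ are positively correlated under the weight $v$. Also $|\overline{v\ln v}|\le V\ln(1/V)\le10V\ln L+L^{-9}$. Thus (12) gives, for some $\theta\lesssim\gamma\ln L$,

$$V\mathcal L\bar H+J\,\overline{v\ln v}\le-\frac\kappa2(1-\theta)VW+\frac{C\ln L}{\gamma R}\bar D+L^{-9}\mathcal E .$$

In the third term of (16) we use $J\le\kappa W+\mathcal E$. Since $W\ge V^2$, completing a square in $V$ gives

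$$-\frac\kappa2(1-\theta)VW+\frac{W\eta}{2s}-\frac{V\eta^2}{8\kappa s^2}\le\frac{(W-V^2)\eta}{2s}+\frac\theta{1-\theta}\,\frac{V\eta^2}{8\kappa s^2}.$$

Now $\eta\le4L$, $1/s\le L^{-2}\ln^3T$, $1/u\lesssim L^{17/16}$ and $\int V\le1$. Collecting the errors with the help of (13), we find

$$\dot{\mathcal G}\le-\frac{\mathcal G}{2s}-(J\Gamma)(\eta_1)+\mathrm{Err},\qquad E\int_0^T|\mathrm{Err}|\,dt\lesssim L^{-1/16}\ln^CL. \tag{17}$$

The boundary term controls the mass leaving through $\eta_1$. Let $s_T$ be the final value of $s$, put $X=\eta_1/\sqrt{4\kappa s_T}$, and define

$$\mathcal B=\int_{\bar M(\eta_1)}^1(X-\sqrt{m+\varepsilon})_+^2\,dm .$$

Then $\dot{\mathcal B}\le\sqrt{s/s_T}\,(JQ^2)(\eta_1)$. By (17), the mean of $\sqrt{s/s_T}\,\mathcal G+\mathcal B$ increases by at most $o(1)$ over $[0,T]$.

We next bound its initial value. The mass $1-M(\eta)$ is at most $e^{-\eta/2}$ plus the mass of the symbols with $\ln(np_k)>\eta/2$. Hence (3) implies $\int\eta^2v\lesssim T/\ln^3T$ at $t=0$. It follows that initially $\mathcal B=o(1)$ and, by (15), $\mathcal G\lesssim\ln T$. Since $\sqrt{s/s_T}\le\ln^{-3/2}T$ at $t=0$, we conclude that

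$$E[\mathcal G(T)+\mathcal B(T)]\to0. \tag{18}$$

It remains to read off the distribution; limits below are in probability. Let $\eta(m)$ be the increasing inverse of $\bar M$ at time $T$. Then

$$\int_0^{\eta_1} VQ^2d\eta=\int_0^{\bar M(\eta_1)}\Big(\frac{\eta(m)}{\sqrt{4\kappa s_T}}-\sqrt{m+\varepsilon}\Big)^2dm\to0,$$

while $\mathcal B\to0$ gives $\bar M(\eta_1)\ge\min(1,X^2)-o(1)$. By monotonicity,

$$\bar M(\eta)=\min\{1,\eta^2/(4\kappa T)\}+o(1)\quad\text{uniformly on }[0,\eta_1].$$

Fix $\delta>0$ and put $\eta_2=(1-\delta)\min(\eta_1,2\sqrt{\kappa T})$. The function $P$ is nondecreasing, and the mass of $V$ on $[\eta_2,\eta_1]$ is bounded below. So (18) gives $P(\eta_2)\to0$. On $[0,\eta_2]$ we have $u=\eta/(2\kappa T)+o(1/L)$. The lower bound in (14) and the Cauchy–Schwarz inequality now give $\int_0^{\eta_2-R}|v-\eta/(2\kappa T)|\to0$. Letting $\delta\to0$ and using $M(\eta_1-R)\le\bar M(\eta_1)$, we obtain

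$$\int_0^{\eta_1-R}|v-w|\,d\eta\to0,\qquad w(\eta)=\frac\eta{2\kappa T}\,1_{\{\eta\le2\sqrt{\kappa T}\}}. \tag{19}$$

This accounts for a mass $\min(1,t_*/T)+o(1)$. Pass to a subsequence along which $T/t_*$ converges. If the limit is at most one, no mass is left over.

Otherwise the remaining mass lies in the ranks $k\le k_1=e^{2\sqrt L}$. By (11),

$$E\int_0^T\Big(\sum_{2\le k\le k_1}p_k\Big)^2dt\lesssim\ln^2k_1\lesssim L .$$

With high probability the sum is therefore at most $L^{-1/4}$ at some time in $[(1-\delta)T,T]$. Apply (19) at time $(1-\delta)T$. The mass beyond $k_1$ never increases and $p_1$ never decreases, so $p_1(T)\ge1-t_*/((1-\delta)T)-o(1)$. As $\delta$ is arbitrary, the first symbol carries all but $o(1)$ of the remaining mass.

In both cases $\int_0^{\ln n}|v-w|\to0$. The function $w(\ln(n/r))/r$ has total variation $O(1/L)$ on $[1,n]$, so the integral may be replaced by the sum over $k\ge2$. The limit of $p_1$ follows by normalization. This proves Theorem 2, given the Proposition. ∎

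### B. Proof of the inequalities

Let $0\le\eta\le\eta_1+1$, so that $\rho\ge e^{\sqrt L-1}$; for $\eta<0$, Eq. (12) is trivial. We call a term *negligible* if the integral of its absolute value over this range is $O(L^Ce^{-\sqrt L})$, uniformly in the lexicon. Write $v=v(\eta)$, $z=p(\rho)$ and

$$\omega^2=\omega(\eta)^2=\int_{\mathbb R}e^{-|h|/2}(v(\eta+h)-v)^2dh .$$

In Steps 1–5 we assume $v>0$, which implies $v\ge e^{-\eta}$. The symbol $\iint$ denotes integration over the ranks $0<r'<r$, with $a=p(r)$ and $b=p(r')$.

*Step 1: the generator.* The quantities $M$ and $H$ are the integrals of $1$ and of $1+\ln(rz')$ over the region $\{r>\rho,\ 0<z'<p(r)\}$. By (4), a merger alters this region at height $z'$ within a unit interval of ranks adjacent to $N(z')$.

In the resulting increments, replace $r$ by $N(z')$ and the condition $r>\rho$ by $N(z')\ge\rho$, that is, by $z'<z$. The first replacement costs $O(a/\rho)$. The second matters, for each $z'$, only on a set of $\eta$ of length $O(e^{-\sqrt L})$. The integral of $|1+\ln rz'|$ over the altered region is $O(aL)$, since $a\ge1/n$. Both errors are negligible after summation against the rates, because $\sum_{i<j}p_j^2\le1$. Replacing $\sum_{i<j}$ by $\iint$ adds diagonal terms of total size $O(1/\rho)$.

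For $z'<z$ we have

$$\ln(z'N(z'))=\ln v-\int_{z'}^z\frac{dz''}{z''}+\int_\rho^\infty1_{\{z'<p(\rho')\}}\frac{d\rho'}{\rho'} .$$

Hence, up to negligible terms,

$$\mathcal LM=-F,\qquad \mathcal LH=-(1+\ln v)F+Y-\int_{-\infty}^\eta F, \tag{20}$$

where

$$F=\iint a\,\Lambda(a,b;z),\qquad Y=\iint a\int_0^z\Lambda(a,b;z')\frac{dz'}{z'} .$$

*Step 2: the flux.* The function $\Lambda(a,b;z)$ equals $z$ if $\rho\ge r$, equals $a$ if $r'\le\rho<r$, and equals $(a+b-z)_+$ if $\rho<r'$. In the last case, bound it below by $(a+b-z)1_{\{1/\rho<1/r+1/r'\}}$. With $x=r/r'$ and $y=r/\rho$, this gives $F=F_0+F_1$, where $F_1\ge0$ and

$$F_0=\int_1^\infty\!\frac{dx}{x^2}\int_0^\infty\!\frac{dy}y\;v(\eta-\ln y)\Big[\Lambda_av(\eta-\ln y)+x\Lambda_bv\big(\eta+\ln\tfrac xy\big)+y\Lambda_zv(\eta)\Big]. \tag{21}$$

Here

$$\Lambda_a=1_{\{1<y<1+x\}},\qquad\Lambda_b=1_{\{x<y<1+x\}},\qquad\Lambda_z=1_{\{y<1\}}-\Lambda_b$$

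are the partial derivatives of $\Lambda$ at $(1,x;y)$. They satisfy $\Lambda_a+x\Lambda_b+y\Lambda_z=\Lambda$. Since $\int_1^\infty K(1,x)\,dx/x^2=\kappa$, expansion about $v$ gives

$$F=\kappa v^2+F_1+O(v\omega+\omega^2). \tag{22}$$

For the error term, note that the shift $h=-\ln y$ in (21) has density $O(e^{-|h|})$. The shift $h=\ln(x/y)$ has a square-integrable density supported in $(-\ln2,0)$, and there $|v(\eta+h)-v|\le v$.

*Step 3: the cutoff at rank $\rho$.* Pairs with $r<\rho$ contribute $z\int_0^\rho rp(r)\,dr=v^2+O(v\omega)$ to $Y$. A pair with $r>\rho$ contributes $aK(a,b)-\Psi(a,b)$, where $\Psi=a\int_z^\infty\Lambda\,dz'/z'$.

The function $\Psi$ is nonnegative and nondecreasing in both arguments. With $\sigma=\ln_+((a+b)/z)$, it satisfies

$$\Psi\le a^2\sigma,\qquad\partial_a\Psi\le2a\sigma,\qquad\partial_b\Psi\le a^2/b.$$

We compare with the Zipf values $a_0=v/r$ and $b_0=v/r'$. If $r'\ge2\rho$, then $\Psi(a_0,b_0)=0$. Otherwise put $\vartheta=\min(1,a/a_0)$ and $\vartheta'=\min(1,b/b_0)$. Then

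$$\Psi(a,b)\ge\Psi(\vartheta a_0,\vartheta'b_0)\ge\Psi(a_0,b_0)-2a_0^2\Big(1+\ln\frac{2\rho}{r'}\Big)(2-\vartheta-\vartheta').$$

For $\vartheta'\ge1/2$ this follows from the derivative bounds, and for $\vartheta'<1/2$ the right side is negative.

The last term integrates to $O(v\omega)$. Indeed $v(1-\vartheta)\le|ra-v|$ and $v(1-\vartheta')\le|r'b-v|$, and the weight $r^{-2}(1+\ln(2\rho/r'))$ has marginals $O((1+|h|)e^{-|h|})$ in $h=\ln(\rho/r)$ and in $h=\ln(\rho/r')$. By scaling,

$$\iint_{r>\rho}\Psi(a_0,b_0)=(\chi+1)v^2,\qquad\chi=\int_1^\infty\!\frac{dx}{x^2}\int_0^\infty\!\Lambda(1,x;y)\ln y\,\frac{dy}y .$$

Writing $v_1=v(\eta')$ and $v_2=v(\eta'+\ln x)$, we arrive at

$$Y\le\int_{-\infty}^\eta d\eta'\int_1^\infty\frac{dx}{x^2}\,v_1K(v_1,xv_2)-\chi v^2+O(v\omega). \tag{23}$$

*Step 4: a quadratic upper bound.* Let $m=(v_1+xv_2)/(1+x)$. Then

$$K(v_1,xv_2)=v_1\ln(1+x)+xv_2\ln(1+1/x)-Z,$$

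where, by Taylor's formula and $x\ge1$,

$$Z=v_1\ln\frac{v_1}m+xv_2\ln\frac{v_2}m\ge\frac{(v_2-v_1)^2}{4\max(v_1,v_2)} .$$

For every real $g\le v_1/10$ it follows that

$$v_1Z\ge\tfrac15\big[2(v_2-v_1)g-g^2\big]. \tag{24}$$

If $v_2\le5v_1/4$, the left side is at least $(v_2-v_1)^2/5$. Otherwise it is at least $v_1(v_2-v_1)/20$, while the right side is at most $v_1(v_2-v_1)/25$.

Define

$$g(\eta)=3\int_0^\infty e^{-6h}v(\eta-h)\,dh-\frac{v(\eta)}2,\qquad d(\eta)=\int_0^\infty e^{-h}v(\eta+h)\,dh-v(\eta).$$

The bound $v(\eta-h)\le e^hv(\eta)$, which expresses that the frequencies are ranked, gives $g\le v/10$. So (23) and (24) yield

$$Y-\int_{-\infty}^\eta F_0\le\int_{-\infty}^\eta q-\chi v^2+O(v\omega), \tag{25}$$

with

$$q(\eta)=\int_1^\infty\!\frac{dx}{x^2}\,v(\eta)\Big[v(\eta)\ln(1+x)+xv(\eta+\ln x)\ln\big(1+\tfrac1x\big)\Big]-F_0-\frac{2dg-g^2}5 .$$

*Step 5: the H-theorem.* We can write $q(\eta)=\int v(\eta+h)v(\eta+h')\,\nu(dh,dh')$. The signed measure $\nu$ has total mass zero, and $|\nu|\{\max(|h|,|h'|)>y\}\lesssim e^{-y}$. We need its first moment and its Fourier symbol.

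In the moment $\int\frac12(h+h')\,d\nu$, the term $2dg-g^2$ contributes nothing, since $d$ and $g$ vanish on constants. The corresponding moment of $F_0$ is

$$\frac12\int_1^\infty\frac{dx}{x^2}\int_0^\infty\frac{dy}y\big[-2\Lambda\ln y+y\Lambda_z\ln y+x\Lambda_b\ln x\big].$$

Its last term cancels the moment of the first term of $q$. Since $\int\Lambda_z\ln y\,dy=-K(1,x)$, we get

$$\int\tfrac12(h+h')\,d\nu=\chi+\kappa/2. \tag{26}$$

In the symbol, the first term of $q$ cancels the $\Lambda_a$ and $\Lambda_b$ terms of $F_0$. What remains is

$$S(\xi):=-\int\cos\xi(h-h')\,d\nu=\int_0^\infty f(h)\cos\xi h\,dh+\frac{\xi^2(3\xi^2-25)}{20(1+\xi^2)(36+\xi^2)}, \tag{27}$$

where $f(h)=e^{-h}-\min\{e^h-1,\,(e^h-1)^{-1}\}$. The rational term comes from the multipliers $i\xi/(1-i\xi)$ of $d$ and $-i\xi/(12+2i\xi)$ of $g$. The Appendix shows that

$$S(\xi)\gtrsim\xi^2/(1+\xi^2). \tag{28}$$

Inside $\int_{-\infty}^\eta q$, write each product of two values of $v$ as half the sum of their squares minus half their squared difference. Because $\nu$ has mass zero, (26) shows that the squares contribute $(\chi+\kappa/2)v^2+O(v\omega+\omega^2)$.

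In the squared differences, replace $v(\cdot)$ by $\tilde v=v(\min(\cdot,\eta))$ and integrate over the whole line. For given $(h,h')$, this changes only terms whose arguments lie within $2\max(|h|,|h'|)$ of $\eta$. By the tail bound on $\nu$, the error is $O(\omega^2)$. The differences of $\tilde v$ are square integrable, so Plancherel's theorem and (28) bound the resulting expression above by

$$-c\int_{\mathbb R}\!\int_{\mathbb R}e^{-|h|/2}(\tilde v(\eta'+h)-\tilde v(\eta'))^2\,dh\,d\eta'\le-\frac c2\int_{-\infty}^\eta\omega^2+O(\omega^2).$$

Combining this with (20) and (25), we find, up to a negligible term and with a new $c>0$,

$$\mathcal LH\le-(1+\ln v)F+\frac\kappa2v^2+C(v\omega+\omega^2)-c\int_{-\infty}^\eta(\omega^2+F_1). \tag{29}$$

This is the H-theorem: apart from terms at the cutoff, the relative entropy with respect to Zipf's law has negative drift.

If $v(\eta)=0$, then $v$, $F$, $F_1$, $\mathcal LM$ and $\mathcal LH$ vanish on $(-\infty,\eta]$, and $\int_{-\infty}^\eta\omega^2=2\omega(\eta)^2$. Thus (22) and (29) remain true, with $F\ln v=0$.

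*Step 6: the total dissipation.* We first control $F\ln v$ when $v\le\delta:=L^{-10}$. Let $k=\lceil\rho\rceil$. The part of $F$ with $r'\le k$ or $\lceil r'\rceil=\lceil r\rceil$ is then at most $(k+1)p_k\lesssim\delta$. The rest equals $\sum_{k<i<j}p_j(p_i+p_j-p_k)_+$, which is at most the rate-weighted sum of the upward jumps of

$$\sum_{i\le k}\min(p_i,2\delta/\rho)\le4\delta .$$

This quantity decreases only when two of the first $k$ symbols merge. That happens at rate at most $k$, and lowers it by at most $2\delta/\rho$. Hence $E\int_0^TF1_{\{v\le\delta\}}dt\lesssim\delta T$. Since $|\ln v|\lesssim L$ when $v>0$, the function $F_2=F|\ln v|1_{\{0<v\le\delta\}}$ satisfies $E\int_0^TF_2\,dt\lesssim L^{-7}$.

Now integrate (29) over $0\le t\le T$ and $\eta_1\le\eta\le\eta_1+1$, and take expectations. Jensen's inequality gives $-C\ln L\le H\le0$. Equation (20) gives $E\int F\,dt\le1$ up to a negligible term. Equation (11) gives $E\int(v^2+\omega^2)\,dt\lesssim1$, since the ranks below one have weight $O(\rho^{-1/2})$ in $\omega^2$. Therefore

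$$E\int_0^T\!\!\int_{-\infty}^{\eta_1}(\omega^2+F_1)\,d\eta\,dt\lesssim\ln L .$$

Let $D$ be $C\ln^2L\,(\omega^2+F_1)+F_2$ plus the absolute values of the negligible terms. By (29), up to a negligible term,

$$\mathcal LH+\kappa v^2(\ln v+\tfrac12)\le-(1+\ln v)(F-\kappa v^2)+C(v\omega+\omega^2).$$

The first term on the right is at most $F_2$ if $v\le\delta$. Otherwise it is $O(\ln L)(F_1+v\omega+\omega^2)$ by (22). Young's inequality gives the second bound in (12). The first follows in the same way from (20) and (22). ∎

### C. The costs, and the case $\alpha=\beta$

By (1), $\beta\ln n=\int\eta v\,d\eta+\int v\ln v\,d\eta$, and the last integral is $O(\ln\ln n)$. Under the hypotheses of Theorem 2, if $T/t_*\to\tau\in(0,\infty)$, it follows that in probability

$$\beta\to\tfrac23\sqrt\tau\quad(\tau\le1),\qquad\beta\to1-\frac1{3\tau}\quad(\tau\ge1).$$

The line search thus passes through every interior point of the segment $\alpha+\beta=1$ with the distribution of Theorem 2. The costs are equal at $\tau=9/16$, when the law $\ln(n/k)/k$ covers the ranks from $n^{1/4}$ to $n$. It covers all ranks at $\tau=1$. There $\beta\to2/3$, whereas a pure power law has $\beta\to1/2$ [4]; the difference is due to the logarithmic factor.

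## V. Conclusions

The unmodified least-effort cost can generate Zipf's law when it is lowered by mergers. Such lexicons are exceptional among all those with $\alpha+\beta=1$, yet the descent reaches them with probability tending to one. No tuning of $\lambda$ is needed beyond $\lambda<1/2$. From a one-to-one start, the exponent is the same for all rates satisfying (2), and it persists for times far longer than those needed to establish it.

The Zipfian regime is transient, since the descent eventually leaves a single symbol. Our estimates are asymptotic, and we make no claim that natural languages evolve by these particular moves. Two questions remain open: whether the sharp form of Theorem 2 holds, with another constant, for the rate $K(a,b)$, and whether a steady supply of new objects makes the regime permanent.

## Appendix: Positivity of the symbol

Write (27) as $S=\hat f+\Pi$, where $\Pi$ is the rational term, and let $\ell=\ln2$. We have $f=1-2\sinh h$ on $[0,\ell]$ and $f=-\sum_{j\ge2}e^{-jh}$ on $[\ell,\infty)$. Thus $f''=4\delta_\ell-\mu$ with a density $\mu\ge0$. From $f'(0)=-2$ and $\int f=0$ we get $\int\mu=2$ and $\int h^2\mu=4\ell^2$.

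Put $\phi=\ell|\xi|$. Two integrations by parts give

$$\xi^2\hat f=4(1-\cos\phi)-\int_0^\infty(1-\cos\xi h)\,\mu(h)\,dh .$$

The function $y\mapsto1-\cos\min(\sqrt y,\pi)$ is concave and is at least $1-\cos\sqrt y$. By Jensen's inequality,

$$\xi^2\hat f\ge4(1-\cos\phi)-2\big(1-\cos\min(\sqrt2\phi,\pi)\big).$$

If $\phi\le\pi/\sqrt2$, then $\xi^2<11$, and Taylor's formula bounds the right side below by $\phi^4/6-\phi^6/45$. Hence

$$\hat f\ge0.038\,\xi^2(1-\xi^2/15),\qquad\Pi\ge-0.035\,\xi^2(1-\xi^2/15),$$

and $S\gtrsim\xi^2$ in this range.

If $\phi\ge\pi/\sqrt2$, then $\xi^2>10$, so $\Pi$ is positive and increasing in $\xi^2$. Also $\hat f\ge-4\cos\phi/\xi^2$. There are three cases.

- For $\phi\le3\pi/2$, we have $\hat f\ge0$.
- For $3\pi/2\le\phi\le5\pi/3$, we have $\xi^2>46$, so $\hat f\ge-2/46>-0.044$ and $\Pi>0.067$.
- For $\phi\ge5\pi/3$, we have $\xi^2>57$, so $\hat f\ge-4/57>-0.071$ and $\Pi>0.077$.

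In each case $S$ is bounded below by a positive constant, which proves (28). ∎
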